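\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{Approximating Strong Feedback in Dense Networks\\ with a Mixture of DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of directed acyclic graphs (DAGs) has been proposed as a model of feedback. We ask whether one mixture can predict what a feedback system does under every hard intervention. We study dense networks of $p$ variables, where each coupling is $O(1/p)$ but the total strength of the feedback may be any constant. We first consider simultaneous equations with bounded monotone signals, smooth additive noise such as logistic noise, and a uniformly invertible Jacobian. We show that a mixture of three-layer DAGs reproduces all of their interventional joint distributions, with a total variation error that vanishes as $p\to\infty$. We then locate a sharp threshold for binary variables that update one at a time through a symmetric coupling matrix. The same conclusion holds if the largest eigenvalue of the matrix stays a fixed amount below one. If it stays a fixed amount above one and there is no external field, then a single randomized experiment refutes every mixture of DAGs.
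\end{abstract}

\noindent\textbf{Keywords:} Causality, Mixture of DAGs, Feedback, Interventions, Phase Transition

\section{The Problem}

Suppose that experiments show that $X_i$ affects $X_j$ and that $X_j$ affects $X_i$. Each sampled unit may contain a feedback loop. Alternatively, each unit may be acyclic, with a causal order that differs between units. \citet{Strobl19} proposed the second description as a model of the first. A hidden variable $T$ selects a DAG $\mathbb{G}^T$ over $\bm{X}=(X_1,\dots,X_p)$, and we observe the average over $T$. If we clamp the variables in a set $I$ and leave the complementary set $F$ free, then this \textit{mixture of DAGs} predicts
\begin{equation}\label{eq_mix}
f\big(x_F\mid \mathrm{do}(x_I)\big)=\E_T\prod_{k\in F} f\big(x_k\mid \mathrm{Pa}_{\mathbb{G}^T}(x_k),T\big).
\end{equation}
The proposal is causally adequate when one mixture makes Equation \eqref{eq_mix} accurate for all $I$ and $x_I$.

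There is good reason for doubt when the feedback is strong. In a feedback system, a variable responds to interventions anywhere on its loops, and the response travels around those loops again. In a DAG, it responds only to its predecessors. A mixture must therefore exaggerate each effect in the DAGs that contain it. The choice of DAG then becomes a common cause, which threatens to distort the joint distribution.

Earlier work starts from the mixture and derives its consequences. \citet{Spirtes94} and \citet{Strobl19} studied its conditional independence relations. \citet{Saeed20} corrected the criterion of the latter paper, and \citet{Strobl23} extended the corrected criterion. \citet{Varici24} learned the edges of a mixture from interventions. Feedback itself is usually modeled by simultaneous equations \citep{Mooij11,Bongers21} or by the equilibrium of repeated updates \citep{Lauritzen02}. Inequalities on interventional distributions \citep{Kang06} and causal inequalities \citep{Oreshkov12,Abbott16} supply necessary conditions for a mixture to exist. They do not tell us how to build one for a given feedback system.

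In this report, we build one for large dense networks without assuming that the total feedback is weak. Theorem \ref{thm_pos} covers stable simultaneous equations of the form \eqref{eq_sem} below, with arbitrary directed couplings. It also covers sequentially updated binary variables whose symmetric coupling matrix has largest eigenvalue below one. Theorem \ref{thm_neg} shows that the value one is sharp. The positive results are limits: the total variation error of the full joint distribution tends to zero as $p$ grows, uniformly over all hard interventions. We claim neither exact equality nor a rate.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\Fr}$ for the Frobenius norm and $\circ$ for the entrywise product. An \textit{intervention} is a pair $(I,x_I)$, where $I$ may be empty. Neither the distribution of $T$ nor the conditional densities in Equation \eqref{eq_mix} may depend on the intervention. We allow the DAGs to contain hidden variables, which are never clamped, although our construction uses none besides $T$.

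\subsection{Two Models of Feedback}

A \textit{network} consists of a vector $b\in\mathbb{R}^p$ and a $p\times p$ matrix $J$ with zero diagonal. It has an edge $X_i\rightarrow X_k$ when $J_{ki}\neq0$, and its graph may contain any number of cycles. Variable $i$ emits a \textit{signal} $\phi(X_i)$, and variable $k$ receives the \textit{field} $Y_k=b_k+\sum_iJ_{ki}\phi(X_i)$.

In the \textit{simultaneous model}, the free variables solve
\begin{equation}\label{eq_sem}
X_k=b_k+\sum_iJ_{ki}\phi(X_i)+E_k,\qquad k\in F.
\end{equation}
The errors are independent with a positive density $r$, and the first three derivatives of $\log r$ are bounded. Logistic and Student densities qualify, but Gaussian densities do not. The function $\phi$ is non-constant and continuously differentiable, with $|\phi|\le1$ and $0\le\phi'\le1$. We put $h(x|y)=r(x-y)$.

In the \textit{sequential model}, $X_k\in\{-1,1\}$, $\phi(x)=x$ and $J$ is symmetric. We repeatedly pick a free variable at random and redraw it from $h(x|Y_k)$, where $h(x|y)=\exp(xy)/(2\cosh y)$. The equilibrium is
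\begin{equation}\label{eq_gibbs}
f\big(x_F\mid\mathrm{do}(x_I)\big)\propto\exp\big(b^\top x+\tfrac12x^\top Jx\big).
\end{equation}

For $X\sim h(\cdot|y)$, let $\mu(y)$ and $v(y)$ denote the mean and variance of $\phi(X)$. Let $s(x,y)=\partial_y\log h(x|y)$, and let $\iota(y)$ denote the variance of $s(X,y)$. In both models, the first three $y$-derivatives of $\log h$ are bounded, $\mu'=\Cov(\phi,s)$ lies in $[0,1]$, $\mu''$ is bounded, and $v$ is continuous and positive. We have $\mu'(y)=\E\phi'(X)$ in the simultaneous model and $s(x,y)=x-\mu(y)$ in the sequential model.

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem_hw}
(Hanson--Wright; Theorem 1.1 in \citealp{Rudelson13}) Let $\xi$ have independent centered coordinates with $\E\exp(t\xi_k)\le\exp(t^2/2)$ for all $t$. There is an absolute constant $c>0$ such that, for every matrix $M$ and $t>0$,
\[
\mathbb{P}\big(|\xi^\top M\xi-\E\xi^\top M\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_{\Fr}^2,\ t/\|M\|\}\big).
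\]
\end{lemma}

\begin{lemma}\label{lem_unif}
(Symmetrization and Theorem 4.12 in \citealp{Ledoux91}; \citealp{McDiarmid89}) Let $\psi_1,\dots,\psi_p$ be independent random functions on $\mathbb{R}$, each bounded by $\kappa$ and $\kappa$-Lipschitz. Let $\mathcal{Z}\subset\mathbb{R}^p$ be finite, and let $\varsigma$ be a vector of independent uniform signs. Then $U=\max_{z\in\mathcal{Z}}|\sum_k[\psi_k(z_k)-\E\psi_k(z_k)]|$ satisfies
\[
\E U\le2\kappa\sqrt p+4\kappa\,\E\max_{z\in\mathcal{Z}}|\varsigma^\top z|,\qquad \mathbb{P}(U>\E U+t)\le\exp\big(-t^2/(2p\kappa^2)\big).
\]
\end{lemma}

\section{New Definitions}

\subsection{Dense and Stable Networks}

\begin{definition}
The \textit{mixture distance} of a feedback model is the infimum, over mixtures of DAGs, of the supremum, over interventions, of the total variation distance between the two distributions of $X_F$.
\end{definition}

\begin{definition}
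A network is \textit{$\beta$-dense} if $|b_k|\le\beta$ and $|J_{ki}|\le\beta/p$ for all $k$ and $i$. It is \textit{$K$-stable} if $\|(\Id-JD)^{-1}\|\le K$ for every diagonal matrix $D$ with entries in $[0,1]$.
\end{definition}

\noindent Notice that $\beta$ may be large, so an intervention can move every field by a large amount. Stability keeps the Jacobian of Equation \eqref{eq_sem} uniformly invertible at all states and under all interventions. It does not require a contraction:

\begin{lemma}\label{lem_stable}
A $\beta$-dense network with $\lambda_{\max}\big((J+J^\top)/2\big)\le1-\gamma$, where $0<\gamma\le1$, is $(1+\beta/\gamma)$-stable. In any stable network, Equation \eqref{eq_sem} has exactly one solution for every intervention and every value of the errors.
\end{lemma}
\begin{proof}
The symmetric part of $\Id-D^{1/2}JD^{1/2}$ is at least $\gamma\Id$, so its inverse has norm at most $1/\gamma$. The first claim follows from $(\Id-JD)^{-1}=\Id+JD^{1/2}(\Id-D^{1/2}JD^{1/2})^{-1}D^{1/2}$. A solution of Equation \eqref{eq_sem} exists by Brouwer's theorem because $\phi$ is bounded. The fields of two solutions satisfy $Y-Y'=JD(Y-Y')$, where $D$ holds difference quotients of $\phi$ on $F$ and zeros on $I$. Hence $Y=Y'$.
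\end{proof}

\subsection{Flat Matrices and Gaussian Replacement}

We consider sequences indexed by $p\to\infty$. For a vector, $o_P(1)$ refers to its Euclidean norm. Two sequences of random vectors of fixed dimension \textit{merge} if the difference between their expectations of a test function tends to zero, uniformly over $1$-Lipschitz test functions bounded by one.

\begin{definition}
A deterministic $p\times p$ matrix is \textit{flat} if its entries are uniformly $O(1/p)$. Let $W_1,\dots,W_p$ be independent, centered and uniformly bounded random vectors of fixed dimension. A \textit{feature} is a $p$-vector whose $k$th entry is a coordinate of $W_k$, possibly times a bounded constant. A \textit{flat vector} is a sum of $O(1)$ terms $Mw$, and a \textit{flat form} is a sum of $O(1)$ terms $w^\top Mw'$, where $M$ is flat and $w,w'$ are features.
\end{definition}

\begin{lemma}\label{lem_flat}
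Let $M,M'$ be flat matrices, $e$ a flat vector, $n$ a feature and $N=\diag(n)$.
\begin{enumerate}
\item[(a)] We have $\|M\|_{\Fr}=O(1)$, and $MM''M'$ is flat whenever $\|M''\|=O(1)$.
\item[(b)] We have $\|e\|=O_P(1)$, while $\|e\|_\infty$, $\|MNM'\|_{\Fr}$, $\|MNe\|$ and $\sum_kn_ke_k^2$ are $o_P(1)$.
\item[(c)] Let $\widetilde W_k$ be independent centered Gaussian vectors with $\max_k\|\Cov W_k-\Cov\widetilde W_k\|\to0$. Any fixed number of flat forms in $W$ jointly merge with the same forms in $\widetilde W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The rows and columns of a flat matrix have norm $O(p^{-1/2})$.

(b) We have $\E e_k^4=O(p^{-2})$, which gives the claims about $\|e\|$ and $\|e\|_\infty$. Each entry of $MNM'$ is centered with variance $O(p^{-3})$. Each entry of $MNe$ is $1/p$ times a flat form, so its second moment is $O(p^{-2})$. For $k\ne l$, deleting the contributions of $W_k$ and $W_l$ changes $e_k$ and $e_l$ by $O(1/p)$ and makes them independent of $n_kn_l$. Thus $\E[n_kn_le_k^2e_l^2]=O(p^{-5/2})$, and $\sum_kn_ke_k^2$ has second moment $O(p^{-1/2})$.

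(c) This is Lindeberg's argument, as in \citet{Mossel10}. The terms that involve a single $W_k$ have total variance $O(1/p)$, and their total means agree up to $o(1)$. We may therefore replace them by constants. The forms are then affine in each $W_k$. Replace the $W_k$ by the $\widetilde W_k$ one at a time. At each replacement, the slope is independent of the replaced vector and has third absolute moment $O(p^{-3/2})$. By Taylor's theorem, the expectation of a test function with three bounded derivatives changes by $o(1/p)+O(p^{-3/2})$. Sum over $k$, and smooth a Lipschitz test function to finish.
\end{proof}

The next lemma converts merging into a statement about total variation after hidden variables have been averaged out.

\begin{lemma}\label{lem_transfer}
For each $p$, let $L$ and $L^*$ be positive variables of mean one, where $L^*$ is measurable with respect to a $\sigma$-field $\cO$. Let $L^1,L^2,\dots$ be conditionally independent copies of $L$ given $\cO$. Let $\widetilde L,\widetilde L^*,\widetilde\cO$ be a second such system, with $\E[\widetilde L\log\widetilde L]$ and $\E[\widetilde L^*\log\widetilde L^*]$ bounded. Suppose that $(\log L^*,\log L^1,\dots,\log L^j)$ merges with its counterpart for every fixed $j$. Then
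\[
\E\big|\E[L|\cO]-L^*\big|=\E\big|\E[\widetilde L|\widetilde\cO]-\widetilde L^*\big|+o(1).
\]
\end{lemma}
\begin{proof}
Fix $t>1$. A mixed moment of $\E[L\wedge t|\cO]$ and $L^*\wedge t$ is the expectation of a bounded Lipschitz function of $(\log L^*,\log L^1,\dots,\log L^j)$. These moments therefore agree in the two systems up to $o(1)$. Approximating $|x-y|$ by polynomials on $[0,t]^2$ proves the claim for the truncated variables. The cost of truncating $L$ is $\E(L-t)^+=1-\E(L\wedge t)=\E(\widetilde L-t)^+ +o(1)$. The entropy bound gives $\E(\widetilde L-t)^+=O(1/\log t)$. The same holds for $L^*$, so we may let $t\to\infty$.
\end{proof}

\subsection{The Three-Layer Mixture}

We now describe the mixture. A small first layer estimates the effect of the intervention, a large second layer acts on the estimate, and a third layer cancels the errors of the first two.

Fix $0<\varepsilon\le1/2$, take $p$ large, and put $\pi=1/\log p$ and $u=(1-\pi)(1-\varepsilon)$. For a sign $\sigma$, define the positive density
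\[
h_\sigma(x|y)=h(x|y)\Big[1+\frac{\sigma}{4}\big(\phi(x)-\mu(y)\big)\Big].
\]
If $\sigma$ is uniform, then $h_\sigma$ averages to $h$. Moreover, $4\sigma\phi(X)/v(y)$ has mean one when $X\sim h_\sigma(\cdot|y)$ and mean zero when $X$ is clamped. The sign thus gives an unbiased estimate of whether a variable is free.

Put $H(y)=0$ in the simultaneous model. In the sequential model, assume $\lambda_{\max}(J)\le1-\gamma$ and put
\begin{equation}\label{eq_H}
H(y)=V^{-1/2}\Big[\big(\Id-V^{1/2}JV^{1/2}\big)^{1/2}-\Id\Big]V^{-1/2},\qquad V=\diag\big(v(y_k)\big).
\end{equation}
For $\|y\|_\infty\le2\beta$, this matrix is flat by Lemma \ref{lem_flat}(a), because $\sqrt{1-t}-1+t/2=-t^2/[2(1+\sqrt{1-t})^2]$. On the same range, $\|H(y)-H(y')\|_{\Fr}=O(\|y-y'\|_\infty)$, because the square root is Lipschitz in Frobenius norm on symmetric matrices that are at least $\gamma\Id$.

\begin{definition}\label{def_mix}
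In the \textit{three-layer mixture}, $T$ independently places each index $k$ in $A$, $B$ or $C$ with probabilities $\pi$, $u$ and $(1-\pi)\varepsilon$. It also holds independent uniform signs $\sigma_k$.
\begin{enumerate}
\item A variable $k\in A$ has no parents and has density $h_{\sigma_k}(\cdot|0)$.
\item A variable $k\in B$ has parents $A$ and density $h_{\sigma_k}(\cdot|\hat y_k)$. Here $\hat y$ minimizes $\|y-b-J\hat m(y)\|_\infty$ over the finite set $\mathcal{Y}=\{b+Jz: z\in([-1,1]\cap p^{-1}\mathbb{Z})^p\}$, with ties broken in a fixed way, and
\[
\hat m_i(y)=\frac{\one_{i\in A}}{\pi}\,\phi(X_i)\Big[1+\frac{4\sigma_i}{v(0)}\big(\mu(y_i)-\mu(0)\big)\Big].
\]
In the sequential model, $T$ also holds the independent uniform number used for this draw. The value $a_k$ that $X_k$ takes if left free is then a function of $T$ and $X_A$.
\item A variable $k\in C$ has parents $A\cup B$ and density $q_k(\cdot|\bar y_k)$, where
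\begin{align}
q_k(x|y)&=\frac{h(x|y)-\pi h(x|0)-u\,h(x|\hat y_k)}{(1-\pi)\varepsilon},\label{eq_q}\\
\bar y&=\hat y+(\Id-J\hat D)^{-1}\big(b+J\hat w+H(\hat y)\hat\alpha-\hat y\big),\label{eq_newton}
\end{align}
$\hat D$ is diagonal, and
\[
\hat w_i=\frac{\one_{i\in B}}{u}\phi(X_i),\qquad
\hat D_{ii}=\frac{4\sigma_i\hat w_i}{v(\hat y_i)}\mu'(\hat y_i),\qquad
\hat\alpha_i=\frac{\one_{i\in B}}{u}\big(\phi(a_i)-\mu(\hat y_i)\big).
\]
The simultaneous model does not need $\hat\alpha$.
\end{enumerate}
\end{definition}

\noindent The function $q_k(\cdot|y)$ integrates to one. For $|y-\hat y_k|\le1$, it satisfies
\begin{equation}\label{eq_ratio}
q_k(x|y)/h(x|\hat y_k)=1+O\big((\pi+|y-\hat y_k|)/\varepsilon\big)
\end{equation}
uniformly in $x$. We can thus fix $t_\varepsilon>0$ so that the ratio lies in $[1/2,3/2]$ when $|y-\hat y_k|\le t_\varepsilon$ and $p$ is large. We complete the definition by resetting $\bar y=\hat y$ if the inverse in Equation \eqref{eq_newton} does not exist or $\|\bar y-\hat y\|_\infty>t_\varepsilon$. Notice that the mixture never refers to the intervention.

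\section{Main Results}

\begin{theorem}\label{thm_pos}
(Approximation) Fix $\beta>0$, and consider either of the following classes of $\beta$-dense networks:
\begin{enumerate}
\item[(a)] simultaneous models that are $K$-stable, for fixed $K$, $\phi$ and $r$;
\item[(b)] sequential models with $\lambda_{\max}(J)\le1-\gamma$, for fixed $\gamma\in(0,1)$.
\end{enumerate}
The supremum of the mixture distance over the class tends to zero as $p\to\infty$. Three-layer mixtures suffice. In case (a), $T$ takes finitely many values and all conditional densities are positive.
\end{theorem}

\begin{proof}
Both classes are stable by Lemma \ref{lem_stable}. Fix a small $\varepsilon$, and take any sequence of networks in the class and any sequence of interventions. We show that the error of the three-layer mixture has limit superior at most $c\sqrt\varepsilon$, where $c$ depends only on the class. Because the sequences are arbitrary, the theorem then follows by letting $\varepsilon$ decrease slowly. Constants may depend on $\varepsilon$ until the last step.

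\medskip\noindent\textit{Step 1: the first estimate.}
Let $m_k(y)=\mu(y_k)$ for $k\in F$ and $m_k(y)=\phi(x_k)$ for $k\in I$. Brouwer's theorem gives $y^*\in[-2\beta,2\beta]^p$ with $y^*=b+Jm(y^*)$. Put
\[
D=\diag\big(\one_{k\in F}\,\mu'(y_k^*)\big),\qquad G=(\Id-JD)^{-1},\qquad H=H(y^*),\qquad \iota_k=\iota(y_k^*).
\]
Since $G=\Id+JDG=\Id+GJD$, the matrices $GJ$, $GH$ and $G-\Id$ are flat. The same holds with any diagonal matrix with entries in $[0,1]$ in place of $D$. For every $y$, we have $y-b-Jm(y)=(\Id-JD_y)(y-y^*)$ for one such matrix $D_y$. Hence
\begin{equation}\label{eq_resid}
\|y-y^*\|_\infty=O\big(\|y-b-Jm(y)\|_\infty\big).
\end{equation}

Next, $\E\hat m(y)=m(y)$. Apply Lemma \ref{lem_unif} to each row of $J\hat m(y)$, with $\mathcal{Z}=\mathcal{Y}-b$ and $\kappa=O(1/(\pi p))$. We have $\E\max_{z\in\mathcal{Z}}|\varsigma^\top z|\le\E\|J^\top\varsigma\|_1\le\beta\sqrt p$. A union bound over the rows gives $\max_{y\in\mathcal{Y}}\|J\hat m(y)-Jm(y)\|_\infty\le p^{-0.45}$ with probability tending to one. The set $\mathcal{Y}$ contains a point within $\beta/p$ of $y^*$ in every coordinate. By Equation \eqref{eq_resid}, the error $\Delta=\hat y-y^*$ therefore satisfies
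\begin{equation}\label{eq_delta}
\|\Delta\|_\infty\le p^{-2/5},\qquad\|\Delta\|\le p^{1/10}
\end{equation}
with probability tending to one. In the analysis, we replace $\hat y$ by $y^*$ on the exceptional event. This changes the distribution by $o(1)$ in total variation and makes Equation \eqref{eq_delta} hold surely.

\medskip\noindent\textit{Step 2: a reference distribution.}
Let $\mathcal{A}$ denote the set $A$ together with its signs and values. It helps to run the later layers for every index and then discard the results on $A$. Given $\mathcal{A}$, each $k$ independently receives a fresh sign and a label $\ell_k\in\{0,1\}$ of mean $1-\varepsilon$. If $\ell_k=1$, we draw $a_k$ as in layer $B$. If $\ell_k=0$ and $k\in F$, we draw $a_k$ as in layer $C$. The actual layers are $B=\{k\notin A:\ell_k=1\}$ and $C=\{k\notin A:\ell_k=0\}$. Put $X_k^\circ=a_k$ on $F$ and $X_k^\circ=x_k$ on $I$. The outcome $X$ equals $X^\circ$ outside $A$.

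Define the \textit{reference distribution} by using $y^*$ in place of $\bar y$ in the draws with $\ell_k=0$. All probabilities below refer to it. Given $\mathcal{A}$, the variables $X_k^\circ$, $k\in F$, are independent with densities
\[
(1-\varepsilon)h(x|\hat y_k)+\varepsilon q_k(x|y_k^*)=\frac{h(x|y_k^*)-\pi h(x|0)}{1-\pi}.
\]
These densities do not depend on $\mathcal{A}$. It follows that the pairs $(X_k,X_k^\circ)$ are independent over $k$, and that $X_F$ has exactly the density $\prod_{k\in F}h(x_k|y_k^*)$.

The mixture has the likelihood ratio
\[
L=\prod_{k\in F:\ \ell_k=0}\frac{q_k(X_k^\circ|\bar y_k)}{q_k(X_k^\circ|y_k^*)}
\]
with respect to the reference distribution. Let $L^*$ be the density of the feedback model at $X_F$ divided by $\prod_{k\in F}h(X_k|y_k^*)$. Both ratios have mean one. Let $\cO$ be generated by $\mathcal{A}$ and $X_F^\circ$. Since $X_F$ is $\cO$-measurable, the total variation error is
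\begin{equation}\label{eq_tv}
\tfrac12\E\big|\E[L|X_F]-L^*\big|\le\tfrac12\E\big|\E[L|\cO]-L^*\big|.
\end{equation}

\medskip\noindent\textit{Step 3: the second estimate.}
Define
\[
\omega_k=\frac{\ell_k\phi(X_k^\circ)}{1-\varepsilon}-m_k(\hat y),\qquad
\alpha_k=\frac{\ell_k\big(\phi(a_k)-\mu(\hat y_k)\big)}{1-\varepsilon},\qquad
e=G(J\omega+H\alpha).
\]
Given $\mathcal{A}$, the vectors $\omega$ and $\alpha$ are features and $e$ is a flat vector. We apply Lemma \ref{lem_flat} conditionally on $\mathcal{A}$; its bounds are uniform in $\mathcal{A}$. We claim that
\begin{equation}\label{eq_lin}
\bar y-y^*=e+o_P(1).
\end{equation}

Put $\chi_k=\one_{k\notin A}/(1-\pi)$ and $D'=\diag(\chi)D$. Then $\hat w=\chi\circ(m(\hat y)+\omega)$ and $\hat\alpha=\chi\circ\alpha$. The $\chi_k$ are independent with mean one and variance $O(\pi)$, so $\|M\diag(\chi-1)\|_{\Fr}=O_P(\sqrt\pi)$ for flat $M$. Computing second moments, conditionally on $\mathcal{A}$ in the first two cases, gives
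\[
J(\chi\circ\omega)=J\omega+o_P(1),\qquad H(\hat y)\hat\alpha=H\alpha+o_P(1),\qquad J\big(\chi\circ m(y^*)\big)=y^*-b+o_P(1).
\]
We also have $\|J(D'-D)\|=o_P(1)$. By Equation \eqref{eq_delta}, $\chi\circ m(\hat y)$ differs from $\chi\circ m(y^*)+D'\Delta$ by $O(p^{-3/10})$ in norm. Therefore
\begin{equation}\label{eq_r}
b+J\hat w+H(\hat y)\hat\alpha-\hat y=(\Id-JD')(e-\Delta)+o_P(1).
\end{equation}

Let $N=\hat D-\E[\hat D|\mathcal{A}]$. Its diagonal is a feature, and $\|\hat D-D'-N\|=O(p^{-2/5})$. Lemma \ref{lem_flat}(b) gives $JNe=o_P(1)$. Since $\Delta$ is fixed given $\mathcal{A}$, we have $\E[\|JN\Delta\|^2|\mathcal{A}]=O(\|\Delta\|^2/p)=o(1)$. We may thus replace $D'$ by $\hat D$ in Equation \eqref{eq_r}.

Finally, $\Id-J\hat D$ is within $o_P(1)$ of $(\Id-JD)(\Id-GJN)$ in operator norm. Lemma \ref{lem_flat}(b) gives $\|(GJN)^2\|=o_P(1)$, and $(\Id-GJN)^{-1}=(\Id+GJN)(\Id-(GJN)^2)^{-1}$. Hence $\Id-J\hat D$ has a bounded inverse with probability tending to one. Equation \eqref{eq_newton} now yields Equation \eqref{eq_lin}. The reset occurs with vanishing probability because $\|e\|_\infty=o_P(1)$.

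\medskip\noindent\textit{Step 4: the likelihood ratio of the mixture.}
Let $\zeta_k=(1-\ell_k)\,\partial_y\log q_k(X_k^\circ|y_k^*)$ on $F$ and $\zeta_k=0$ on $I$. This is a feature. Equation \eqref{eq_ratio} gives $\zeta_k=(1-\ell_k)s(X_k^\circ,y_k^*)/\varepsilon+o(1)$ uniformly on $F$.

Condition on $\mathcal{A}$, all labels and signs, and the draws with $\ell_k=1$. This fixes $\bar y$ and $e$ and leaves the other draws independent. The first three $y$-derivatives of $\log q_k$ are bounded on $|y-\hat y_k|\le t_\varepsilon$. At $y_k^*$, the first has mean zero and the second has mean $-\iota_k/\varepsilon^2+o(1)$. Moreover, $\|\bar y-y^*\|=O_P(1)$ and $\|\bar y-y^*\|_\infty=o_P(1)$. Taylor's theorem, Chebyshev's inequality and Equation \eqref{eq_lin} give
\begin{equation}\label{eq_L}
\log L=e^\top\zeta-\frac1{2\varepsilon^2}\sum_{k\in F}(1-\ell_k)\iota_ke_k^2+o_P(1)
=e^\top\zeta-\frac1{2\varepsilon}\sum_{k\in F}\iota_ke_k^2+o_P(1).
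\end{equation}
The second equality uses Lemma \ref{lem_flat}(b). The last expression is a flat form up to $o_P(1)$.

\medskip\noindent\textit{Step 5: the likelihood ratio of the feedback model.}
For $k\in F$, let $\xi_k=\phi(X_k)-\mu(y_k^*)$ and $s_k=s(X_k,y_k^*)$. Set both to zero on $I$. The fields of the network at $X$ are $y^*+J\xi$.

In the simultaneous model, Lemma \ref{lem_stable} and a change of variables give
\[
L^*=\big|\det\big(\Id-J(D+N')\big)\big|\prod_{k\in F}\frac{h\big(X_k|y_k^*+(J\xi)_k\big)}{h(X_k|y_k^*)},
\]
where $N'=\diag(\one_{k\in F}\,\phi'(X_k))-D$ has independent centered entries. The determinant equals $\det(\Id-JD)\det(\Id-Q)$ with $Q=GJN'$. The traces of $Q$ and $Q^2$ have second moments $O(p^{-1})$ and $O(p^{-2})$. Also $\|Q\|_{\Fr}=O(1)$ and $\|Q^2\|_{\Fr}=o_P(1)$, so $\sum_{j\ge3}|\tr Q^j|=o_P(1)$. Hence $\log\det(\Id-Q)=-\sum_j\tr Q^j/j=o_P(1)$. Expanding the product and applying Lemma \ref{lem_flat}(b), we obtain
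\begin{equation}\label{eq_La}
\log L^*=\log|\det(\Id-JD)|+s^\top J\xi-\frac12\sum_{k\in F}\iota_k(J\xi)_k^2+o_P(1).
\end{equation}

In the sequential model, Equation \eqref{eq_gibbs} gives $L^*=\exp(\xi^\top J\xi/2)/\Lambda$ with $\Lambda=\E\exp(\xi^\top J\xi/2)$. Let $\widetilde\Lambda$ be the same expectation for independent centered Gaussians with the same variances. Both constants are at least one by Jensen's inequality. We show that $\E\exp(\rho\,\xi^\top J\xi/2)=O(1)$ in both cases, where $\rho=1+\gamma/3$.

In both cases, $\E\exp(t\xi_k)\le\exp(t^2/2)$. Let $J_1$ and $J_2$ be the spectral parts of $J$ with eigenvalues in $(\eta,\infty)$ and $[-\eta,\eta]$, so that $J\preceq J_1+J_2$. The rank of $J_1$ is at most $\beta^2/\eta^2$, and $\rho^2\|J_1\|\le1-\gamma^2$. For an independent standard Gaussian vector $g$,
\[
\E\exp\big(\rho^2\xi^\top J_1\xi/2\big)=\E\exp\big(\rho\,g^\top J_1^{1/2}\xi\big)\le\det(\Id-\rho^2J_1)^{-1/2}=O(1).
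\]
Since $J$ has zero diagonal, $|\E\xi^\top J_2\xi|$ is at most the nuclear norm of $J-J_2$, which is at most $\beta^2/\eta$. Lemma \ref{lem_hw} therefore bounds any prescribed exponential moment of $\xi^\top J_2\xi$ once $\eta$ is a small enough constant. H\"older's inequality with exponents $\rho$ and $\rho/(\rho-1)$ proves the bound. Uniform integrability and Lemma \ref{lem_flat}(c) now give $\Lambda-\widetilde\Lambda\to0$, so
\begin{equation}\label{eq_Lb}
\log L^*=\tfrac12\xi^\top J\xi-\log\widetilde\Lambda+o(1).
\end{equation}

From now on, let $\xi_k$ and $s_k$ instead denote the centered versions of $\phi(X_k^\circ)$ and $s(X_k^\circ,y_k^*)$ on $F$. The old and new values are jointly independent over $k$, and their differences are centered with variance $O(\pi)$. A flat form thus changes by $O_P(\sqrt\pi)$, and Equations \eqref{eq_La} and \eqref{eq_Lb} remain valid with error $o_P(1)$.

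\medskip\noindent\textit{Step 6: Gaussian replacement.}
We have expressed $\log L$ and $\log L^*$, up to constants and $o_P(1)$, as flat forms in $W_k=(\xi_k,s_k,\omega_k,\alpha_k,\zeta_k)$. We now build a Gaussian counterpart.

Give each $k$ a standard Gaussian vector $g_k=g_k^B+g_k^C$, with independent parts of covariances $(1-\varepsilon)\Id$ and $\varepsilon\Id$. Its dimension is two in the simultaneous model and one in the sequential model. Choose block diagonal matrices $\Phi$ and $\Psi$ so that $((\Phi g)_k,(\Psi g)_k)$ has the covariance of $(\phi,s)$ under $h(\cdot|y_k^*)$. In the sequential model, take $\Phi=\Psi=V^{1/2}$ with $V=\diag(v(y_k^*))$. Let $\Phi_F$ and $\Psi_F$ consist of the columns that belong to $F$, so that $\Phi_F\Psi_F^\top=D$. Let $\tau_k$ be further independent centered Gaussians with variances $\varepsilon m_k(y^*)^2/(1-\varepsilon)$. Define
\[
\tilde\xi=\Phi_Fg_F,\qquad\tilde s=\Psi_Fg_F,\qquad
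\tilde\omega=\frac{\Phi_Fg_F^B}{1-\varepsilon}+\tau,\qquad
\tilde\alpha=\frac{\Phi g^B}{1-\varepsilon},\qquad
\tilde\zeta=\frac{\Psi_Fg_F^C}{\varepsilon}.
\]
Let $\widetilde\cO$ be generated by $g_F$. Define $\tilde e$, $\widetilde L$ and $\widetilde L^*$ by substituting these vectors into the formula for $e$ and the last expressions in Equations \eqref{eq_L}--\eqref{eq_Lb}, without the error terms.

Take $j$ conditionally independent copies of $W$ given $\cO$. Given $\mathcal{A}$, the stacked copies of $W_k$ are independent over $k$. Their covariance is determined by the covariances of $W_k$ and of $\E[W_k|\cO]$. By Equations \eqref{eq_ratio} and \eqref{eq_delta}, we may compute both, with a uniform error $o(1)$, as if $\hat y_k=y_k^*$ and $a_k\sim h(\cdot|y_k^*)$ were independent of $\ell_k$. In that case,
\[
\omega_k=\one_{k\in F}\,\alpha_k+\Big(\frac{\ell_k}{1-\varepsilon}-1\Big)m_k(y^*).
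\]
The last term is uncorrelated with $\xi_k,s_k,\alpha_k,\zeta_k$ and has the variance of $\tau_k$. Multiplying the centered pair $(\phi,s)$ by $\ell_k$ and by $1-\ell_k$ splits its covariance into uncorrelated parts with weights $1-\varepsilon$ and $\varepsilon$. Finally, $\E[W_k|\cO]$ equals $(\xi_k,s_k,\xi_k,\xi_k,s_k)$ on $F$ and zero on $I$. The Gaussian vectors have exactly these properties. Lemma \ref{lem_flat}(c) therefore gives the merging required in Lemma \ref{lem_transfer}.

\medskip\noindent\textit{Step 7: the Gaussian calculation.}
The vector $\tilde e$ is independent of $g^C$. Weighting by $\widetilde L$ thus shifts $g_F^C$ by $\Psi_F^\top\tilde e$ and leaves $(g^B,\tau)$ unchanged in distribution. Hence $\E\widetilde L=1$ and $\E[\widetilde L\log\widetilde L]=\E\|\Psi_F^\top\tilde e\|^2/(2\varepsilon)=O(1/\varepsilon)$. Moreover, $\E[\widetilde L|\widetilde\cO]$ is the density, relative to the standard Gaussian, of
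\[
Z=g_F+\Psi_F^\top G(J\tilde\omega+H\tilde\alpha).
\]
We compare $Z$ with
\[
Z^*=g_F+\Psi_F^\top G(J\Phi_Fg_F+H\Phi g)=(\Id-\Psi_F^\top J\Phi_F)^{-1}\big(g_F+\Psi_F^\top H\Phi g\big),
\]
where the equality uses $\Phi_F\Psi_F^\top=D$. We claim that $Z^*$ has relative density $\widetilde L^*$. There are two cases:
\begin{enumerate}
\item In the simultaneous model, $H=0$. The relative density at $g_F$ is
\[
|\det(\Id-JD)|\exp\big(\tfrac12\|g_F\|^2-\tfrac12\|g_F-\Psi_F^\top J\Phi_Fg_F\|^2\big),
\]
which matches Equation \eqref{eq_La}.
\item In the sequential model, put $M=V^{1/2}JV^{1/2}$. By Equation \eqref{eq_H}, the vector $g_F+\Psi_F^\top H\Phi g$ is the restriction of $(\Id-M)^{1/2}g$ to $F$. Its covariance is $\Id-M_{FF}$. Hence $Z^*$ has covariance $(\Id-M_{FF})^{-1}$, which matches Equation \eqref{eq_Lb}.
\end{enumerate}

The remaining constants do not depend on $\varepsilon$. In both cases, $\|\Cov Z^*-\Id\|_{\Fr}=O(1)$ and the eigenvalues of $\Cov Z^*$ are bounded away from zero. The relative entropy between two centered Gaussians is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the first covariance relative to the second. Thus $\E[\widetilde L^*\log\widetilde L^*]=O(1)$. Next,
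\[
Z-Z^*=\Psi_F^\top GJ(\tilde\omega-\Phi_Fg_F)+\Psi_F^\top GH(\tilde\alpha-\Phi g).
\]
The two matrices have Frobenius norm $O(1)$. The two vectors in parentheses have covariances of operator norm $O(\varepsilon)$, while $\|\Cov Z\|$ and $\|\Cov Z^*\|$ are $O(1)$. Hence $\|\Cov Z-\Cov Z^*\|_{\Fr}=O(\sqrt\varepsilon)$. For small $\varepsilon$, the relative entropy between $Z$ and $Z^*$ is $O(\varepsilon)$, and Pinsker's inequality gives $\E|\E[\widetilde L|\widetilde\cO]-\widetilde L^*|=O(\sqrt\varepsilon)$. Lemma \ref{lem_transfer} and Equation \eqref{eq_tv} complete the proof.
\end{proof}

\noindent The proof relies on the layers being hidden. A variable in the third layer can compensate for what it would have done in an earlier layer, because the observer sees only the average. Equation \eqref{eq_newton} adapts Le Cam's one-step estimator \citep[Section 5.7]{Vaart98}. Equation \eqref{eq_H} comes from the fact that the residuals of a Gaussian conditional autoregression with unit conditional variances have covariance $\Id-J$ \citep{Besag74}.

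The theorem also accommodates non-stationarity. Suppose that $(b,J)$ varies across units or time within one of the two classes, independently of the intervention. We can append $(b,J)$ to $T$, and the same bound holds because total variation is convex.

The square root in Equation \eqref{eq_H} ceases to exist at $y=0$ when $\lambda_{\max}(J)>1$. We now show that no other construction can succeed there.

\begin{theorem}\label{thm_neg}
(Refutation) Fix $\beta,\gamma>0$. There are $c>0$ and $p_0$ such that every $\beta$-dense sequential model with $p\ge p_0$, $b=0$ and $\lambda_{\max}(J)\ge1+\gamma$ has mixture distance at least $c$.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda_{\max}(J)\le\beta$, and let $z$ be a corresponding unit eigenvector. Then $|z_k|=|(Jz)_k|/\lambda\le\beta/\sqrt p$. Fix a small $\theta\in(0,1/(2\beta))$ that depends only on $\beta$. Consider the experiment that independently leaves each variable free with probability $\theta$ and otherwise clamps it to a uniform sign. Write $z_F$ and $z_I$ for $z$ with the other coordinates set to zero. Define
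\[
\nu_1=1-\theta,\qquad\nu_2=\theta(1-\theta\lambda),\qquad
R=z_F^\top X-\Big[\theta\lambda+\frac{(1-\theta\lambda)\nu_2}{\nu_1+\nu_2}\Big]z^\top X,
\]
as well as the strictly decreasing function
\[
\Gamma(l)=\Big[\frac1{1-\theta}+\frac1{\theta(1-\theta l)}\Big]^{-1},\qquad1\le l\le\beta.
\]
We show that $R$ is more concentrated in the feedback model than in any mixture.

\medskip\noindent\textit{Mixtures.}
Move the noise of every mechanism into $T$, and substitute out any hidden variables. Each $X_k$ is then a function of $T$ and the observed variables that precede it in $\mathbb{G}^T$. Let $S(T,x)$ be the set of indices whose equations hold at $x$. By acyclicity, the intervention $(I,x_I)$ yields $x$ if and only if $F\subseteq S(T,x)$. Thus
\[
\mathbb{P}(F,\,X=x\mid T)=\theta^{|F|}\Big(\frac{1-\theta}2\Big)^{p-|F|}\one_{F\subseteq S(T,x)}.
\]
Given $T$ and $X$, the set $F$ therefore contains each member of $S=S(T,X)$ independently with probability $\theta'=2\theta/(1+\theta)$. For fixed $t$,
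\[
\big|\E[\exp(\mathrm{i}tR)\mid T,X]\big|=\prod_{k\in S}\big|1-\theta'+\theta'\exp(\mathrm{i}tz_kX_k)\big|
\le\exp\Big(-\frac{t^2}2\theta'(1-\theta')\sum_{k\in S}z_k^2+O(1/p)\Big).
\]
By Chebyshev's inequality, $\|z_F\|^2$ is within $O_P(p^{-1/2})$ of both $\theta'\sum_{k\in S}z_k^2$ and $\theta$. Since $\theta(1-\theta')=\Gamma(1)$, we obtain, uniformly over all mixtures,
\begin{equation}\label{eq_ineq}
\E\cos(tR)\le\exp\big(-t^2\Gamma(1)/2\big)+o(1).
\end{equation}

\medskip\noindent\textit{The feedback model.}
We have $\E\|J(z_F-\theta z)\|^2\le\beta^2/p$. With probability tending to one, the set $F$ therefore satisfies
\[
|F|\le2\theta p,\qquad\big|\|z_F\|^2-\theta\big|\le p^{-1/4},\qquad\|Jz_F-\theta\lambda z\|\le p^{-1/4}.
\]
Condition on such an $F$. Let $J'$ equal $J$ with its $I\times I$ block set to zero. The density of $X$ relative to uniform signs is $\exp(x^\top J'x/2)$ divided by its average over $x_F$. This average is at least one by Jensen's inequality. Since $\|J'\|_{\Fr}^2\le4\theta\beta^2$, Lemma \ref{lem_hw} bounds the second moment of the density when $\theta$ is small. The Cauchy--Schwarz inequality then gives
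\begin{equation}\label{eq_mom}
\E|w^\top X|^j=O(\|w\|^j)\quad\text{for every vector $w$ and fixed $j$}.
\end{equation}
In particular, the fields $Y=JX$ satisfy $\E|Y_k|^j=O(p^{-j/2})$.

For $k\in F$, the residual $d_k=X_k-\tanh Y_k$ has mean zero given the other variables, and $d_kX_k$ has conditional mean $\sech^2Y_k$. Hence $\E d_k^2=1+O(1/p)$. For distinct $k,l\in F$, we expand $\tanh Y_l$ around $Y_l-J_{lk}X_k$ to obtain
\[
\E d_kd_l=-\E[d_k\tanh Y_l]=-J_{lk}\E\big[\sech^2Y_k\,\sech^2(Y_l-J_{lk}X_k)\big]+O(p^{-2})=-J_{kl}+O(p^{-2}).
\]
Put $R_1=z_I^\top X$ and $R_2=\sum_{k\in F}z_kd_k$. Then
\[
\E R_1R_2=0,\qquad\E R_1^2=\nu_1+o(1),\qquad\E R_2^2=\|z_F\|^2-z_F^\top Jz_F+o(1)=\nu_2+o(1).
\]
Equation \eqref{eq_mom} and $|\tanh y-y|\le|y|^3$ show that $R_2=z_F^\top X-\theta\lambda z^\top X$, up to an error that vanishes in mean square. Up to such errors, $R_1+R_2=(1-\theta\lambda)z^\top X$ and $R=(\nu_1R_2-\nu_2R_1)/(\nu_1+\nu_2)$. It follows that $\E R^2=\Gamma(\lambda)+o(1)$. Averaging over $F$ gives
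\begin{equation}\label{eq_lower}
\E\cos(tR)\ge1-t^2\Gamma(1+\gamma)/2-o(1).
\end{equation}

Take $t^2=\Gamma(1)-\Gamma(1+\gamma)>0$. Since $\Gamma(1)\le1$, the right side of Equation \eqref{eq_ineq} is at most $1-t^2\Gamma(1)/2+t^4/8+o(1)$. The two expectations thus differ by at least $3t^4/8-o(1)$. They can differ by at most twice the largest total variation error over the interventions, so we may take $c=t^4/8$.
\end{proof}

\noindent Notice that the experiment and the bounded statistic $\cos(tR)$ do not depend on the mixture. For large $p$, a number of repetitions that depends only on $\beta$, $\gamma$ and the error probability therefore rejects all mixtures at once. The set $S(T,x)$ also underlies the inequalities of \citet{Kang06}. Those inequalities concern the probabilities of individual states, whereas Equation \eqref{eq_ineq} tolerates a constant error in total variation. We used acyclicity only to obtain a unique solution under each intervention, so the proof also rules out cyclic structural equations with that property.

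\section{Examples}

We first consider negative feedback between two populations of size $p/2$ in the simultaneous model. Take $\phi=\tanh$, logistic errors and $b=0$. Each member of the first population excites each member of the second with weight $\beta/p$, and is inhibited in return with weight $-\beta/p$. Then $J+J^\top=0$, so Lemma \ref{lem_stable} and Theorem \ref{thm_pos} apply for \textit{every} $\beta$. Mixing over the order is essential here. Any single DAG, even with hidden variables, has an observed variable that responds to no intervention on the others. In this network, clamping one population at $1$ instead of $-1$ shifts every member of the other by $\beta\tanh1$ in absolute value.

Next consider the sequential model with $b=0$ and $J_{ki}=\kappa/p$ for all $k\ne i$. The largest eigenvalue tends to $\max\{\kappa,0\}$. The mixture distance therefore tends to zero for every $\kappa<1$, including arbitrarily strong inhibition, and stays bounded away from zero for every $\kappa>1$. Equation \eqref{eq_gibbs} is here the Curie--Weiss model, which acquires two stable states beyond $\kappa=1$ \citep{Ellis78}. In this family, a mixture of DAGs thus describes feedback up to the point where the feedback becomes bistable.

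Finally, stability alone does not suffice without density. Let $X_1=-\kappa\tanh X_2+E_1$ and $X_2=\kappa\tanh X_1+E_2$, with any number of isolated variables added. This network is stable. Let $\delta_{ij}$ be the total variation distance between the distributions of $X_j$ under $\mathrm{do}(X_i=1)$ and $\mathrm{do}(X_i=-1)$. In a mixture, $\delta_{ij}$ is at most the probability that $X_i$ is an ancestor of $X_j$. We thus have the causal inequality $\delta_{12}+\delta_{21}\le1$ \citep[compare][]{Oreshkov12}. In the network, both distances tend to one as $\kappa\to\infty$, so the mixture distance is at least $1/4-o(1)$.

\section{Conclusion}

We showed that a mixture of three-layer DAGs approximates the stable dense simultaneous equations of Section 2 under all hard interventions, whatever the total strength of their loops. For symmetric binary networks without an external field, such an approximation exists when the largest eigenvalue stays below one and fails when it stays above one. The results support the use of a mixture of DAGs for predicting interventions in these systems. They also call for care in interpreting its components, since the DAGs that we construct do not resemble the loops that they imitate. Rates of convergence, the critical case $\lambda_{\max}(J)\to1$, sparse networks and sequential updating with asymmetric couplings are not settled here.

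\end{document}
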